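# Bounded Approximate Inference Error Has an Exact Price: Regret Lower Bounds for All Posterior-Based Bandit Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Lam, Meisami and Zhang showed that their EBUCB algorithm has logarithmic regret when two α-divergences between the approximate and exact posteriors, of orders $\alpha_1>1$ and $\alpha_2<0$, are at most $\epsilon$. Their bound exceeds the Lai–Robbins bound by the factor $\kappa=\frac{\alpha_1(\alpha_2-1)}{\alpha_2(\alpha_1-1)}$, which does not shrink with $\epsilon$. We determine how far this factor can be reduced. Our lower bounds hold for every policy that sees its own actions and the approximate posteriors of the mean rewards, even with unlimited memory and full knowledge of the inference routine.

If rewards can be lost at an unknown rate before reaching the routine, EBUCB is optimal on every instance among policies that must handle all $\epsilon$. For Bernoulli rewards and known $\epsilon$, the optimal factor in this model is the largest variance ratio of two Gaussians that have a common approximation. If no reward is lost, the factor can be removed for Bernoulli rewards. However, four reward values suffice to make $\kappa$ the optimal worst-case factor for every $\epsilon>0$. With only one bounded α-divergence, no finite factor holds over all four-valued instances.

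## 1 Introduction

A Bayesian bandit method has two parts. An inference routine turns data into a distribution for the mean reward of each arm, and a policy turns these distributions into actions. With exact inference, nothing is lost by this separation: Bayesian Upper Confidence Bound (BUCB) [12] and Thompson sampling [1, 18] attain the lower bounds of Lai and Robbins [13] and of Burnetas and Katehakis [5].

With approximate inference, Phan et al. [17] showed that a small constant error in one α-divergence can give Thompson sampling linear regret. Huang et al. [9] then bounded two divergences, of orders $\alpha_1>1$ and $\alpha_2<0$, by an arbitrary constant $\epsilon$. For Bernoulli rewards, they proved that the regret of Enhanced BUCB (EBUCB) is asymptotically at most $\kappa$ times the Lai–Robbins bound, where
$$a=\frac{\alpha_1}{\alpha_1-1}>1,\qquad b=\frac{\alpha_2}{\alpha_2-1}\in(0,1),\qquad \kappa=\frac ab .$$
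Their notation for $a,b$ is $\tilde\alpha_1,\tilde\alpha_2$. The factor $\kappa$ comes from two worst-case quantile shifts, and it persists as $\epsilon\to0$. One may therefore suspect that it is loose.

*Is the multiplier $\kappa$ a weakness of EBUCB, or must **every** policy that relies on the approximate posteriors pay it?*

The answer depends on what the routine can conceal. It can blur the posterior variance by a factor $\kappa_\epsilon<\kappa$. It can also blur the exponential decay rate of the tails by any factor below $\kappa$, at no asymptotic cost in divergence. If rewards are Bernoulli and all are recorded, the policy can recover both quantities from the location of the posterior and the number of pulls. In slightly larger models it cannot.

Our contributions are the following.

1) We prove an instance-dependent lower bound under bounded inference error for all policies that learn through the approximate posteriors (Theorem 3.5). It rests on one approximation that is valid for the posteriors of two different reward laws (Theorem 3.4).

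2) When rewards may be lost at an unknown rate, we show that EBUCB is optimal on every instance if $\epsilon$ is unknown. For Bernoulli rewards and known $\epsilon$, the optimal multiplier is exactly $\kappa_\epsilon$ on every instance (Theorem 3.7).

3) When no reward is lost, we determine the optimal worst-case multiplier for every symmetric finite reward set. It equals $\kappa$ for every $\epsilon>0$ on all sufficiently fine grids, and also on a suitable four-point set (Theorem 3.8).

4) We show that one bounded α-divergence, of any order and however small, allows arbitrarily large multipliers against every policy (Corollary 3.9).

**Related Work.** The closest work is [9], whose error assumption, algorithm and tail comparison we use. Its extension to linear bandits [10] also preserves regret rates at the expense of constants. The negative results in [9, 10, 17] concern particular algorithms under one divergence. We know of no earlier lower bound above the classical one under two bounded divergences, or for arbitrary policies. Analyses of specific samplers appear in [14, 15].

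Instance-dependent lower bounds are known for corrupted rewards [2, 7], and the use of overlapping neighbourhoods to defeat a test goes back to Huber [11]. Here the data are clean, and the constraint applies to the posterior after every pull. We use the dual description of the rate function due to Honda and Takemura [8], and the idea of bounding an inverse posterior tail from Agrawal and Goyal [1]. Sharp estimates for Dirichlet weighted sums are given in [3]. Our Lemma C.2 is an elementary estimate of that kind.

## 2 Methodology

Fix a finite reward set $\mathcal X\subset[0,1]$ containing $0$ and $1$. Let $M=|\mathcal X|-1$, and let $\Delta$ be the simplex of laws on $\mathcal X$. Write $|u|$ for the $\ell^1$ norm of a vector $u=(u(r))_{r\in\mathcal X}$. For nonzero $u\ge0$, let $\bar u=u/|u|$, let $\mu(u)$ be the mean of $\bar u$, and put
$$v(u)=\frac{\operatorname{Var}(\bar u)}{|u|},\qquad I_u(x)=|u|\min\{KL(\bar u,w):w\in\Delta,\ \mu(w)=x\}.$$
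We have $I_{su}=sI_u$ and $I_u(\mu(u))=0$. Pinsker's inequality gives $I_u(x)\ge2|u|(x-\mu(u))^2$. Like $KL$, the map $(u,x)\mapsto I_u(x)$ is convex and lower semicontinuous on $\Delta\times[0,1]$.

An instance $\mathbf p=(p_1,\dots,p_K)$ consists of $K\ge2$ vectors with positive entries. A pull of arm $j$ earns a reward with law $\bar p_j$, which is independently *recorded* with probability $|p_j|$. The **lossless model** requires $|p_j|=1$. The **lossy model** requires only $|p_j|\le1$, so it contains all lossless instances. The setting of [9] is the lossless model with $\mathcal X=\{0,1\}$.

Let $\mu_j=\mu(p_j)$ and $\mu^*=\max_j\mu_j$, and let $N_j(T)$ count the pulls of arm $j$ up to time $T$. The regret and the classical constant are
$$R(T)=\sum_j(\mu^*-\mu_j)\,\mathbb E N_j(T),\qquad \mathrm{BK}(\mathbf p)=\sum_{j:\mu_j<\mu^*}\frac{\mu^*-\mu_j}{I_{p_j}(\mu^*)} .$$

Each arm has the uniform prior on $\Delta$. If its recorded rewards have count vector $k$, the exact posterior $\Pi_k$ of its mean is the law of $\mu(W)$ for $W\sim\mathrm{Dirichlet}(1+k)$. For Bernoulli rewards this is the usual Beta posterior. Errors are measured by
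$$D_\alpha(Q,\Pi)=\frac{1}{\alpha(\alpha-1)}\Big(\int q^\alpha\pi^{1-\alpha}-1\Big),$$
with limits at $\alpha=0,1$. We call $Q$ **$\epsilon$-close** to $\Pi$ if the two are mutually absolutely continuous and $D_{\alpha_i}(Q,\Pi)\le\epsilon$ for $i=1,2$.

A *routine* sees the actions and the recorded rewards. After round $t$ it reports a distribution $Q_{t,j}$ for each arm. It is **$\epsilon$-admissible** if every report is $\epsilon$-close to the current exact posterior of that arm. This is the assumption of [9].

A *policy* chooses each action from all earlier reports, its earlier actions, private randomness and possibly the horizon. It has no other access to the rewards (see Appendix A). It is *consistent* under a routine if $R(T)=o(T^s)$ for all $s>0$ on every instance of the model. It is **$\epsilon$-consistent** if this holds under every $\epsilon$-admissible routine.

On an instance with a suboptimal arm, the **multiplier** of a policy $\mathcal A$ is
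$$\rho_\epsilon(\mathcal A,\mathbf p)=\sup_{\epsilon\text{-admissible routines}}\ \limsup_{T\to\infty}\frac{R(T)}{\mathrm{BK}(\mathbf p)\log T}.$$
By [5, 13], every $\epsilon$-consistent policy has $\rho_\epsilon\ge1$. With exact inference, BUCB attains $\mathrm{BK}(\mathbf p)$ in both models (see the proof of Theorem 3.6). Any excess over $1$ is therefore caused by the inference error.

We use two policies for upper bounds. Let $Qu(\gamma,Q)$ denote the $\gamma$-quantile of $Q$. EBUCB [9] pulls an arm maximizing $Qu(\gamma_t,Q_{t-1,j})$, where $\gamma_t=1-t^{-1/b}(\log T)^{-c}$, $c\ge0$ and $T\ge3$. It does not use $\epsilon$. The second policy does.

> **Algorithm 1** (input: $\epsilon$). In round $t$:
> 1. For each arm $j$, list the count vectors $k$ that are possible after $N_j(t-1)$ pulls and for which $Q_{t-1,j}$ is $\epsilon$-close to $\Pi_k$.
> 2. Give arm $j$ the index $\max_k Qu(1-1/t,\Pi_k)$, maximizing over its list.
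> 3. Pull an arm with the largest index.

The list always contains the true count vector.

## 3 Theoretical Analysis

Sections 3.1 and 3.2 describe which posteriors have a common approximation. Section 3.3 turns this description into regret bounds, and Section 3.4 derives the optimal multipliers. Proofs are in the appendices.

### 3.1 The Variance Ambiguity Left by Two Alpha Divergences

**Definition 3.1.** Let $\kappa_\epsilon$ be the supremum of all $\lambda\ge1$ such that some distribution on $\mathbb R$ is $\epsilon$-close to both $N(0,1)$ and $N(0,\lambda)$.

**Proposition 3.2.**

a) If $1\le\lambda<\kappa_\epsilon$, some distribution has all four divergences from $N(0,1)$ and $N(0,\lambda)$ strictly below $\epsilon$.

b) If a distribution is $\epsilon$-close to both $N(m,v)$ and $N(m',v')$, where $0<v\le v'$, then $v'/v\le\kappa_\epsilon$.

c) We have $1<\kappa_\epsilon<\kappa$. Moreover, $\kappa_\epsilon\to\kappa$ as $\epsilon\to\infty$, and $\kappa_\epsilon=1+(4+o(1))\sqrt\epsilon$ as $\epsilon\to0$.

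### 3.2 Common Approximations of Different Posteriors

For positive vectors $p,u$ with the same mean, define
$$V(p,u)=\max\Big\{\frac{v(p)}{v(u)},\frac{v(u)}{v(p)}\Big\},\qquad \Lambda(p,u)=\sup_{x\in(0,1)\setminus\{\mu(p)\}}\max\Big\{\frac{I_p(x)}{I_u(x)},\frac{I_u(x)}{I_p(x)}\Big\}.$$
The first ratio compares the widths of the two posteriors, and the second compares their tails. We also use $V$ when $u$ has zero entries, with $V=\infty$ if $v(u)=0$.

**Definition 3.3.** Positive vectors $p,u$ are *confusable* if $\mu(p)=\mu(u)$, $V(p,u)<\kappa_\epsilon$ and $\Lambda(p,u)<\kappa$.

**Theorem 3.4.** Let $\mathcal U$ be a compact set of vectors confusable with $p$. For all sufficiently small $\eta>0$, the following holds. For every integer $n\ge1/\eta$, every $u\in\mathcal U$ and every $m\in[0,1]$, there is a single distribution $Q(n,u,m)$ that is $\epsilon$-close to $\Pi_k$ for all count vectors $k$ with
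$$\min\{|k/n-p|,\ |k/n-u|\}\le\eta,\qquad |\mu(k)-m|\le\eta/\sqrt n. \tag{1}$$

The condition on $\Lambda$ does not involve $\epsilon$. This is why $\kappa$ can remain optimal as $\epsilon\to0$.

### 3.3 Regret Bounds

The following is our main technical result.

**Theorem 3.5 (lower bound).** Fix an instance of either model. For each suboptimal arm $j$, let $p_j'$ be a vector of the model such that every point of the segment $[p_j,p_j']$ is confusable with $p_j$. In the lossy model, assume $|p'_j|<1$. Then for every $\xi>0$ there is a deterministic $\epsilon$-admissible routine such that every policy consistent under it satisfies
$$\liminf_{T\to\infty}\frac{\mathbb EN_j(T)}{\log T}\ge\frac{1-\xi}{I_{p'_j}(\mu^*)}\qquad\text{for all suboptimal } j .$$

The routine is fixed before the policy, so the policy may be designed for it. The segment is needed because a policy remembers early reports. The proof builds a second data sequence whose frequencies drift from $p_j$ to $p'_j$ while producing exactly the same reports.

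For the upper bound, define the compact set $\mathcal U_\epsilon(p)=\{u\in\Delta:\mu(u)=\mu(p),\ V(p,u)\le\kappa_\epsilon\}$.

**Theorem 3.6 (upper bounds).** Under any $\epsilon$-admissible routine and for any suboptimal arm $j$, the quantity $\limsup_T\mathbb EN_j(T)/\log T$ is at most:

a) $\kappa/I_{p_j}(\mu^*)$, for EBUCB and Algorithm 1, in both models;

b) $1/\min_{u\in\mathcal U_\epsilon(p_j)}I_u(\mu^*)$, for Algorithm 1 in the lossless model;

c) $\kappa_\epsilon/I_{p_j}(\mu^*)$, for Algorithm 1 in the lossy model with $\mathcal X=\{0,1\}$.

For EBUCB, part a) extends the bound of [9] to our models.

### 3.4 Optimal Multipliers and a Negative Result

**Theorem 3.7 (lossy model).** Fix any $\mathcal X$ and any instance $\mathbf p$ with a suboptimal arm.

a) Every $\epsilon$-consistent policy has $\rho_\epsilon(\mathcal A,\mathbf p)\ge\kappa_\epsilon$. For $\mathcal X=\{0,1\}$, Algorithm 1 attains equality.

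b) Every policy that is $\epsilon$-consistent for all $\epsilon$ has $\sup_\epsilon\rho_\epsilon(\mathcal A,\mathbf p)\ge\kappa$. EBUCB attains equality.

The theorem covers instances on which no reward is actually lost. In particular, the constant in the EBUCB bound of [9] cannot be lowered, uniformly in $\epsilon$, on any Bernoulli instance with means in $(0,1)$.

In the lossless model, let $\rho^*_\epsilon(\mathcal X)=\inf_{\mathcal A}\sup_{\mathbf p}\rho_\epsilon(\mathcal A,\mathbf p)$, where the infimum is over all policies. Put
$$\Lambda_\epsilon(\mathcal X)=\sup\{\Lambda(p,u):p,u\in\Delta\text{ positive},\ \mu(p)=\mu(u),\ V(p,u)\le\kappa_\epsilon\}.$$

**Theorem 3.8 (lossless model).**

a) We have $\rho^*_\epsilon(\mathcal X)\le\min\{\kappa,\Lambda_\epsilon(\mathcal X)\}$, with equality if $\mathcal X=1-\mathcal X$.

b) If $\mathcal X=\{0,1/M,\dots,1\}$ and $M\ge4\kappa-2$, then $\rho^*_\epsilon(\mathcal X)=\kappa$ for every $\epsilon>0$.

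c) There is a four-point set $\mathcal X$ with $\rho^*_\epsilon(\mathcal X)=\kappa$ for every $\epsilon>0$. More precisely, for each $\lambda<\kappa$ there is one instance on which $\rho_\epsilon(\mathcal A,\mathbf p)>\lambda$ for all $\epsilon>0$ and all $\epsilon$-consistent $\mathcal A$.

d) If $|\mathcal X|=2$, Algorithm 1 has multiplier $1$ for every $\epsilon$. If $|\mathcal X|=3$, its multiplier on each fixed instance tends to $1$ as $\epsilon\to0$.

Thus EBUCB is worst-case optimal in b) and c), even against policies that know $\epsilon$. Four is the smallest number of reward values for which the cost on a fixed instance can persist as $\epsilon\to0$.

Since $\kappa\to\infty$ as $\alpha_1\downarrow1$ or $\alpha_2\uparrow0$, neither divergence can be dropped.

**Corollary 3.9.** For every $\alpha\in\mathbb R$ and $L>1$, there is a lossless instance with four reward values that has the following property. For every $\epsilon>0$, there is a routine whose reports all satisfy $D_\alpha(Q,\Pi)\le\epsilon$ and under which every consistent policy has $\liminf_T R(T)/\log T\ge L\cdot\mathrm{BK}(\mathbf p)$.

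## 4 A Worked Example

Take $\alpha_1=2$ and $\alpha_2=-1$, so that both $\chi^2$ divergences are at most $2\epsilon$. Then $\kappa=4$.

| Setting | Optimal multiplier |
|---|---|
| Lossless Bernoulli, $\epsilon$ known | $1$ on every instance |
| Lossy Bernoulli, $\epsilon$ known | $\kappa_\epsilon$ on every instance |
| Lossy, any $\mathcal X$, one policy for all $\epsilon$ | $4$ on every instance (supremum over $\epsilon$) |
| Lossless, uniform grid with at least 15 values | $4$ in the worst case, for every $\epsilon$ |
| Lossless, at least one of $\{0,\frac45,\frac{24}{25},1\}$ and its mirror image | $4$ in the worst case, for every $\epsilon$ |

By formula (3) below, the four divergences of $N(0,\sqrt2)$ from $N(0,1)$ and $N(0,2)$ are at most $\frac12\big((2\sqrt2-2)^{-1/2}-1\big)<0.05$. Hence an error threshold of $0.05$ already at least doubles the optimal regret constant in the lossy model.

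## 5 Conclusions and Future Work

The multiplier of EBUCB can be removed for Bernoulli rewards that are all known to be recorded. It becomes optimal among all posterior-based policies when the recording rate and the error threshold are unknown, and worst-case optimal on suitable four-point reward sets for every threshold.

Our results are asymptotic, and we make no claim about the computational cost of Algorithm 1. For lossless rewards with three or more values, Theorems 3.5 and 3.6 bound the optimal constant of each individual instance, but we have not shown that these two bounds always coincide. Closing this gap and treating the linear bandits of [10] are natural next steps.

## Appendix A: Remarks on the Model

**Access to rewards.** A policy that reads the rewards can ignore the routine and attain $\mathrm{BK}(\mathbf p)$. Any lower bound on the cost of inference error must therefore exclude this. Thompson sampling, BUCB and EBUCB are all policies in our sense. Our policies see the reports in full, so the lower bounds also cover access through samples or quantiles.

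**What is reported.** As in [9], a report is a distribution for the mean of an arm. The lower bounds do not cover routines that also reveal the rest of the reward law or the number of recorded rewards.

## Appendix B: Proofs of Results in Section 3.1

Throughout the appendices, $C$ denotes a positive constant that may change from line to line. Let $H_i(q,\pi)=\int q^{\alpha_i}\pi^{1-\alpha_i}$ and $B_i=1+\epsilon\alpha_i(\alpha_i-1)$. Then $D_{\alpha_i}\le\epsilon$ is equivalent to $H_i\le B_i$. We record three standard facts.

First, if $Q$ is $\epsilon$-close to $\Pi$, Hölder's inequality gives, for every event $E$,
$$Q(E)\le B_1^{1/\alpha_1}\,\Pi(E)^{1/a},\qquad \Pi(E)\le B_2^{1/(1-\alpha_2)}\,Q(E)^{b}. \tag{2}$$
For half-lines these are the quantile-shift bounds of [9].

Second, let $\varphi_v$ be the density of $N(0,v)$. Then
$$\int\varphi_{sv}^\alpha\,\varphi_v^{1-\alpha}=s^{(1-\alpha)/2}\big(\alpha+(1-\alpha)s\big)^{-1/2} \tag{3}$$
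if $\alpha+(1-\alpha)s>0$, and the integral is infinite otherwise. In particular, $D_\alpha(\varphi_{(1+h)v},\varphi_v)=h^2/4+O(h^3)$.

Third, $D_\alpha(Q,\Pi)=\int f_\alpha(q/\pi)\,\pi$, where $f_\alpha(y)=\int_1^y(y-s)s^{\alpha-2}ds$. This function is strictly convex in $y$ and convex in $\alpha$. Hence
$$D_\alpha\le\max\{D_{\alpha_1},D_{\alpha_2}\}\qquad\text{for }\alpha_2\le\alpha\le\alpha_1. \tag{4}$$

**Proof of Proposition 3.2.** a) The case $\lambda=1$ is trivial. Otherwise, take $\lambda'>\lambda$ and a density $g$ that is $\epsilon$-close to $\varphi_1$ and $\varphi_{\lambda'}$. Choose $s>0$ with $(\lambda'+s)/(1+s)=\lambda$, and convolve all three densities with $\varphi_s$.

Let $\varphi$ be either reference density. Let $Z\sim\varphi$, and let $Y$ be $Z$ plus the added noise. The new likelihood ratio is $\mathbb E[(g/\varphi)(Z)\mid Y]$. The law of $Z$ given $Y$ has a positive density on $\mathbb R$. By Jensen's inequality, both divergences strictly decrease unless $g=\varphi$, in which case they are zero. Rescaling by $(1+s)^{-1/2}$ proves a).

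b) Assume $v<v'$. The most powerful tests of $N(0,v)$ against $N(0,v')$ reject when $|z|>s$. For $N(m,v)$ against $N(m',v')$, the test $|z-m|>s$ has the same size and at least the same power.

Blackwell's theorem for two hypotheses [4] states that such domination at every size yields a Markov kernel carrying the dominating pair to the dominated pair. Apply this kernel to the common approximation. By data processing, its image is $\epsilon$-close to $N(0,v)$ and $N(0,v')$.

c) For $1\le\lambda<\kappa$, choose $s\in(b\lambda,a)$. By (3), all four divergences of $\varphi_s$ from $\varphi_1$ and $\varphi_\lambda$ are finite. So $\kappa_\epsilon\ge\lambda$ for large $\epsilon$.

Conversely, let $g$ be $\epsilon$-close to $\varphi_1$ and $\varphi_\lambda$. As in the weak triangle inequality of [16], apply Hölder's inequality to the integrands of $H_1(g,\varphi_1)$ and $H_2(g,\varphi_\lambda)$, with weights $\frac{-\alpha_2}{\alpha_1-\alpha_2}$ and $\frac{\alpha_1}{\alpha_1-\alpha_2}$. The powers of $g$ cancel, leaving
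$$\int\varphi_\lambda^A\varphi_1^{1-A}\le\max\{B_1,B_2\},\qquad A=\frac{\kappa}{\kappa-1}.$$
By (3), the left side is infinite for $\lambda\ge\kappa$ and diverges as $\lambda\uparrow\kappa$. Thus $\kappa_\epsilon<\kappa$.

Finally, let $\lambda=1+h$. The density $\varphi_{\sqrt\lambda}$ has all four divergences equal to $h^2/16+O(h^3)$. This gives $\kappa_\epsilon>1$ and $\kappa_\epsilon\ge1+(4-o(1))\sqrt\epsilon$. In the other direction, $\sqrt{D_{1/2}}$ is a multiple of the Hellinger metric. By (4), a common approximation forces $D_{1/2}(\varphi_\lambda,\varphi_1)\le4\epsilon$. This divergence increases with $h$ and equals $h^2/4+O(h^3)$, so $h\le(4+o(1))\sqrt\epsilon$. ∎

## Appendix C: Proofs of Results in Section 3.2

We first prove three lemmas. Let $\ell(x)=-\log(x(1-x))$.

**Lemma C.1.** For positive $u$ and $x\in(0,1)$, the minimizer $w^*$ defining $I_u(x)$ satisfies $w^*(r)\ge\bar u(r)\,x(1-x)$. The function
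$$G(u,x)=\frac{I_u(x)}{(x-\mu(u))^2\,\ell(x)}$$
extends to a positive continuous function on $(0,\infty)^{\mathcal X}\times[0,1]$, with $G(u,1)=(|u|-u(1))/(1-\mu(u))^2$. In particular, $\Lambda$ is continuous on pairs of positive vectors with equal means.

*Proof.* The objective is strictly convex and infinite on the boundary of $\Delta$, so $w^*$ is unique and positive. Lagrange multipliers give $\bar u(r)/w^*(r)=1+\nu(x-r)$. Positivity at $r=0$ and $r=1$ gives $-1/x<\nu<1/(1-x)$. Therefore $1+\nu(x-r)\le\max\{1/x,1/(1-x)\}$, which proves the first claim.

The multiplier $\nu$ solves
$$\sum_r\frac{\bar u(r)(x-r)}{1+\nu(x-r)}=0,$$
and the left side has negative derivative in $\nu$. Hence $\nu$ and $I_u(x)=\sum_ru(r)\log(1+\nu(x-r))$ are smooth in $(u,x)$, with $\partial_xI_u=|u|\nu$. At $x=\mu(u)$ we have $\nu=0$ and $\partial_x^2I_u=1/v(u)$. Taylor's formula with integral remainder gives continuity and positivity of $G$ for $0<x<1$.

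For $r<1$ we have $\bar u(r)x(1-x)\le w^*(r)\le(1-x)/(1-r)$. So, as $x\to1$, we get $w^*(1)\to1$ and $I_u(x)=(|u|-u(1))\ell(x)+O(1)$, locally uniformly in $u$. The endpoint $0$ is symmetric. ∎

**Lemma C.2.** Let $u=k/n$ range over a compact set of positive vectors. There is $C$ such that, for all $x\in(0,1)$, the density of $\Pi_k$ satisfies
$$C^{-1}\sqrt n\,e^{-(n+C)I_u(x)}\le\pi_k(x)\le C\sqrt n\,e^{-nI_u(x)}.$$

*Proof.* Let $F(w)=\sum_ru(r)\log(\bar u(r)/w(r))$. By Stirling's formula, the Dirichlet density is within constant factors of $n^{M/2}e^{-nF(w)}$. Use the affine coordinates $x=\mu(w)$ and $y=(w(r))_{r\ne0,1}\in\mathbb R^{M-1}$. Then $\pi_k(x)$ is the integral of this density over $y$. If $M=1$, there is no integral and the claim follows.

On the slice $\mu(w)=x$, the function $F$ has minimum $I_u(x)$ at the interior point $w^*$, with coordinates $y^*$. Its Hessian in $w$ is $\operatorname{diag}(u(r)/w(r)^2)$, which is bounded below by a positive constant. Hence $F\ge I_u(x)+|y-y^*|^2/C$. Integrating gives the upper bound.

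For the lower bound, integrate over $|y-y^*|\le x(1-x)/(C\sqrt n)$. By Lemma C.1, for large $C$ this ball lies in the slice and $w\ge w^*/2$ on it. The Hessian there is $O((x(1-x))^{-2})$, so $nF\le nI_u(x)+O(1)$. Thus
$$\pi_k(x)\ge C^{-1}\sqrt n\,e^{-(M-1)\ell(x)-nI_u(x)}.$$
Lemma C.1 gives $\ell(x)\le C(1+I_u(x))$, which completes the proof. ∎

**Lemma C.3.** Suppose $n\to\infty$ and $k/n\to u$, where $u\ge0$ is nonzero. If $X\sim\Pi_k$, then $\sqrt n(X-\mu(k))$ converges weakly to $N(0,v(u))$. The limit is a point mass if $v(u)=0$.

*Proof.* With independent $\Gamma_r\sim\mathrm{Gamma}(1+k(r))$, we can write
$$X-\mu(k)=\frac{\sum_r(r-\mu(k))(\Gamma_r-k(r))}{\sum_r\Gamma_r}.$$
Here $(\Gamma_r-k(r))/\sqrt n$ converges weakly to $N(0,u(r))$, and $\sum_r\Gamma_r/n\to|u|$ in probability. ∎

**Proof of Theorem 3.4.** Suppose the claim fails. Then there is a sequence of tuples $(\eta,n,u,m)$ with $\eta\to0$, $n\to\infty$ and $u\to u_\infty\in\mathcal U$, for which the set $\mathcal K$ of count vectors satisfying (1) has no common approximation. Each $\mathcal K$ is finite and nonempty, so $m\to\mu(p)$. All estimates below hold far enough along the sequence.

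Divergences are invariant under the change of variable $z=\sqrt n(x-m)$. We work on the image of $(0,1)$, which eventually contains any bounded interval. Let $f_k$ be the density of $\Pi_k$ in this variable. Put
$$\Phi_k(z)=I_k(x)=(z-z_k)^2\,\ell(x)\,G(k/n,x),\qquad \Phi=\min_{k\in\mathcal K}\Phi_k,$$
where $z_k=\sqrt n(\mu(k)-m)$ satisfies $|z_k|\le\eta$.

**Step 1: the tails.** Choose $\lambda$ with $\Lambda(p,u_\infty)<\lambda<\kappa$. Since $\lambda<a/b$, we can choose $\theta$ with $\lambda/a<\theta<1/b$. By positivity and uniform continuity of $G$ on compact sets,
$$z^2/C\le\Phi(z)\le\Phi_k(z)\le\lambda\Phi(z)\qquad(|z|\ge1,\ k\in\mathcal K).$$
Lemma C.2 gives, for all $z$ in the interval,
$$C^{-1}e^{-(1+C/n)\Phi_k}\le f_k\le Ce^{-\Phi_k}. \tag{5}$$
Let $h=e^{-\theta\Phi}$. For $|z|\ge1$ and $k\in\mathcal K$, we obtain
$$h^{\alpha_1}f_k^{1-\alpha_1}\le Ce^{-[\alpha_1\theta-(\alpha_1-1)(1+C/n)\lambda]\Phi},\qquad h^{\alpha_2}f_k^{1-\alpha_2}\le Ce^{-[1-\alpha_2+\alpha_2\theta]\Phi}.$$
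The first bracket has a positive limit because $\theta>\lambda/a$. The second is positive because $\theta<1/b$. Hence $h$ and both products are at most $Ce^{-z^2/C}$ on $|z|\ge1$.

**Step 2: the centre.** By Proposition 3.2 a) and scaling, there is a density $g$ with $H_i(g,\varphi_v)<B_i$ for $i=1,2$ and $v\in\{v(p),v(u_\infty)\}$. For $L\ge1$, define
$$q=Z^{-1}\big(g\,\mathbf 1_{|z|\le L}+h\,\mathbf 1_{|z|>L}\big),$$
where $Z$ normalizes $q$. By Step 1, there is a function $\omega(L)\to0$, independent of the tuple, such that $|Z-1|\le\omega(L)$ and
$$H_i(q,f_k)\le Z^{-\alpha_i}\Big(\int_{-L}^Lg^{\alpha_i}f_k^{1-\alpha_i}+\omega(L)\Big). \tag{6}$$
Fix $L$ so large that $\omega(L)<1$ and, for both $i$ and both $v$,
$$\max_{|s-1|\le\omega(L)}s^{-\alpha_i}\big(H_i(g,\varphi_v)+\omega(L)\big)<B_i .$$

**Step 3: the contradiction.** For each tuple, choose $k\in\mathcal K$ such that $q$ is not $\epsilon$-close to $f_k$. Along a subsequence, $k/n$ tends to $p$ or to $u_\infty$. By Lemma C.3, $f_k$ converges weakly to the corresponding $\varphi_v$.

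Each $f_k$ is log-concave, being a marginal of a log-concave Dirichlet density. Log-concave densities that converge weakly to a density converge almost everywhere [6, Proposition 2]. On $[-L,L]$, (5) bounds $f_k$ above and below by positive constants. Also $g^{\alpha_i}$ is integrable there, since $H_i(g,\varphi_v)<\infty$.

Dominated convergence in (6) gives $\limsup H_i(q,f_k)<B_i$ for $i=1,2$. Since $q>0$ almost everywhere, this contradicts the choice of $k$. ∎

## Appendix D: Proofs of Results in Section 3.3

We draw the outcomes of each arm in advance, as an i.i.d. sequence. An outcome is a recorded reward or, in the lossy model, the symbol "lost". We identify a vector $p$ with the law of one outcome, which gives "lost" the mass $1-|p|$.

**Proof of Theorem 3.5.** The routine treats the arms separately and reports exact posteriors for the arms that are optimal in $\mathbf p$. Fix a suboptimal arm $j$, and write $p=p_j$, $p'=p'_j$ and $\mu=\mu(p)$.

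Fix $J>I_{p'}(\mu^*)$ and $\xi'\in(0,1)$. Choose $x\in(\mu^*,1)$ with $I_{p'}(x)<J$. Let $w^*$ be the corresponding minimizer, and put $p''=|p'|w^*$. Then $p''$ belongs to the model and gives every outcome positive probability. Moreover,
$$\mu(p'')>\mu^*,\qquad KL(p',p'')=I_{p'}(x)<J.$$

Take $\eta<\min\{|p|,|p'|\}$ from Theorem 3.4 with $\mathcal U=[p,p']$. We will choose a small $\delta\le\eta/2$ and then a large integer $i_0$. The constants $C$ below depend on neither.

**Step 1: the routine.** Define checkpoints $n_i=\lfloor i^{3/2}\rfloor$ and block lengths $d_i=n_{i+1}-n_i$. Then $d_i\sim\frac32\sqrt i$, so $d_i=o(\sqrt{n_i})$. Let $n_*=n_{i_0}$, and for $i\ge i_0$ let
$$u_i=\frac{n_*p+(n_i-n_*)p'}{n_i}\in[p,p'].$$
For each such $i$, partition $[0,1]$ into intervals, called cells, with lengths between $\eta/(4\sqrt{n_i})$ and $\eta/(2\sqrt{n_i})$.

Let $k_i$ be the count vector after $n_i$ pulls. Checkpoint $i$ is *passed* if $k_i/n_i$ is within $\eta/2$ of $p$ or of $u_i$. In that case, let $m_i$ be the left endpoint of the cell containing $\mu(k_i)$. The routine then reports $Q(n_i,u_i,m_i)$ while the number of pulls lies in $[n_i,n_{i+1})$. At all other times it reports the exact posterior.

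During a block that follows a passed checkpoint, the current counts $k$ satisfy $|k-k_i|\le d_i$ and $|\mu(k)-\mu(k_i)|\le Cd_i/n_i$. For large $i_0$, they therefore satisfy (1) with $(n_i,u_i,m_i)$. So the routine is $\epsilon$-admissible on every data sequence.

**Step 2: typical data.** Let $\Omega$ be the event that the first $n_*$ pulls, and each later block, have counts per pull within $\delta$ of $p$. Hoeffding's inequality and a union bound give $\mathbb P(\Omega)\ge1-\xi'$ for large $i_0$. On $\Omega$ we have $|k_i/n_i-p|\le\delta$ for all $i\ge i_0$, so every checkpoint is passed.

**Step 3: a second sequence with the same reports.** Fix an outcome sequence in $\Omega$. Let $e_0,e_1$ be the unit vectors of the rewards $0,1$. Define
$$h_i=(n_i-n_*)(\mu(k_i)-\mu),\qquad \tilde k_i=k_i+(n_i-n_*)(p'-p)+(|p'|-|p|)\,h_i\,(e_1-e_0).$$
The entries of $\tilde k_i$ sum to $|k_i|+(n_i-n_*)(|p'|-|p|)$. Since $\mu(p')=\mu$, the first moment $\sum_rr\tilde k_i(r)$ is $\mu(k_i)$ times this sum.

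On $\Omega$, both $\mu(k_i)$ and the block mean $\mu(k_{i+1}-k_i)$ are within $C\delta$ of $\mu$. Hence $|\mu(k_{i+1})-\mu(k_i)|\le C\delta d_i/n_i$, and so $|h_{i+1}-h_i|\le C\delta d_i$. This gives
$$|\tilde k_{i+1}-\tilde k_i-d_ip'|\le C\delta d_i .$$
For small $\delta$, all entries of $\tilde k_i$ are therefore at least $n_i/C$, and $\mu(\tilde k_i)=\mu(k_i)$.

Set $k'_{i_0}=k_{i_0}$. For $i>i_0$, round $\tilde k_i$ to an integer vector within distance $C$, keeping the total $n_i$ in the lossless model. This moves the mean by at most $C/n_i$. Transferring one unit between the rewards $0$ and $1$ moves the mean by an amount of order $1/n_i$, which is less than a cell length. So at most $C$ transfers produce an integer vector $k'_i$ whose mean is in the cell of $\mu(k_i)$.

The block frequencies $\tau_i=(k'_{i+1}-k'_i)/d_i$ satisfy $|\tau_i-p'|\le C(\delta+1/d_i)$. For small $\delta$ and large $i_0$, uniformly over $\Omega$ and $i\ge i_0$, the vector $\tau_i$ belongs to the model and
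$$|\tau_i-p'|\le\eta/2,\qquad KL(\tau_i,p'')+\frac{(M+2)\log(d_i+1)}{d_i}\le J. \tag{7}$$
In the lossy model, membership uses $|p'|<1$. Summing over blocks gives $|k'_i/n_i-u_i|\le\eta/2$.

Consider any sequence with the same first $n_*$ outcomes and with block frequencies $\tau_i$. It passes every checkpoint, with the same cells as the original sequence. It therefore produces the same reports.

**Step 4: change of measure.** Let $\mathbb P''$ refer to the instance in which $p_j$ is replaced by $p''$. Let $S_n$ be the list of reports for arm $j$ after $0,1,\dots,n$ pulls. It is a function of the first $n$ outcomes.

By the method of types, block $i$ has frequencies $\tau_i$ with $\mathbb P''$-probability at least $(d_i+1)^{-(M+2)}e^{-d_iKL(\tau_i,p'')}$. By (7), this is at least $e^{-d_iJ}$. Let $c_*>0$ be the smallest $\mathbb P''$-probability of a sequence of $n_*$ outcomes. Step 3 shows that, for every checkpoint $n\ge n_*$ and every value $s$ taken by $S_n$ on $\Omega$,
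$$\mathbb P''(S_n=s)\ge c_*e^{-nJ}.$$

The event $\{N_j(T)\le n\}$ is determined by $S_n$, the outcomes of the other arms and the randomness of the policy. The last two are independent of the outcomes of arm $j$ and have the same law under both instances. So the conditional probability $\phi(s)$ of this event given $S_n=s$ is the same under both. Maximizing over the values $s$ taken on $\Omega$ gives
$$\mathbb P''(N_j(T)\le n)\ge c_*e^{-nJ}\max_s\phi(s)\ge c_*e^{-nJ}\,\mathbb P(N_j(T)\le n,\ \Omega).$$

Let $n$ be the largest checkpoint not exceeding $(1-\xi')\log T/J$. Then $n\sim(1-\xi')\log T/J$. Under $\mathbb P''$, arm $j$ is the only optimal arm. Consistency and Markov's inequality give $\mathbb P''(N_j(T)\le n)\le T^{-1+o(1)}$. Thus $\mathbb P(N_j(T)\le n,\Omega)\le T^{-\xi'+o(1)}$, and
$$\liminf_T\frac{\mathbb EN_j(T)}{\log T}\ge\frac{(1-\xi')^2}{J}.$$
Choosing $\xi'$ small and $J$ close to $I_{p'}(\mu^*)$ completes the proof. ∎

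**Proof of Theorem 3.6.** Fix $x\in(\mu_j,\mu^*)$. Write $P_k=\Pi_k((x,1])$, $N=|k|$ and $L_k(w)=\prod_rw(r)^{k(r)}$.

For $w\in\Delta$ and $0<s\le1/(N+1)$, the set $(1-s)w+s\Delta$ has prior mass $s^M$, and $L_k\ge L_k(w)/e$ on it. Taking $w=\bar k$ bounds the normalizing constant of the posterior from below, and gives
$$P_k\le e(N+1)^Me^{-I_k(x)}\qquad\text{if }\mu(k)\le x. \tag{8}$$

**Step 1: an optimal arm.** Let $\beta=(\mu^*-x)/2$, $x'=x+\beta$ and $s=\beta/(N+1)$. If $\mu(w)\ge x'$, every point of $(1-s)w+s\Delta$ has mean above $x$. Hence
$$\frac{1-P_k}{P_k}\le C(N+1)^M\,\frac{\max_{\mu(w)\le x}L_k(w)}{\max_{\mu(w)\ge x'}L_k(w)} .$$

Let $k^{(N)}$ count the first $N$ recorded rewards of a fixed optimal arm, and let $N\ge1$. If $\mu(k)\ge x'$, the ratio of maxima is $e^{-I_k(x)}\le e^{-2N\beta^2}$. If $\mu(k)<x'$, the ratio is at most $e^{I_k(x')}$, while
$$\mathbb P(k^{(N)}=k)\le e^{-I_k(\mu^*)}\le e^{-I_k(x')-2N\beta^2}.$$
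The first inequality is the method of types. The second follows from convexity, since $I_k(\mu^*)-I_k(x')\ge I_k(\mu(k)+\beta)$.

There are at most $(N+1)^M$ count vectors of total $N$. So the expectation of $(1-P_{k^{(N)}})/P_{k^{(N)}}$ is at most $C(N+1)^{2M}e^{-2N\beta^2}$, which is summable. Therefore $Y=\sup_{N\ge0}1/P_{k^{(N)}}$ has finite expectation.

Under Algorithm 1, the index of this arm exceeds $x$ whenever $t>Y$. Under EBUCB, (2) shows that its report satisfies $Q((x,1])\ge(CY)^{-1/b}$, so its index exceeds $x$ whenever $t>CY$. After round $CY$, either policy can pull arm $j$ only if the index of $j$ exceeds $x$.

**Step 2: arm $j$.** Suppose that arm $j$ has counts $k$ after $n$ pulls, and that its index exceeds $x$ in some round $t\le T$. Then
$$\psi_n(k)\ge T^{-1}(\log T)^{-bc},$$
where $\psi_n$ is defined as follows.

- For EBUCB, $\psi_n(k)=CP_k^{1/\kappa}$. The inequality follows from (2).
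- For Algorithm 1, take $c=0$. Let $\psi_n(k)$ be the largest $P_{k'}$ over count vectors $k'$ that are possible after $n$ pulls and for which some distribution is $\epsilon$-close to both $\Pi_k$ and $\Pi_{k'}$. By (2), $\psi_n(k)\le CP_k^{1/\kappa}$.

Suppose that $J>0$ satisfies
$$\limsup\tfrac1n\log\psi_n(k)\le-J\quad\text{along every sequence with } n\to\infty,\ k/n\to p_j. \tag{9}$$
Then for $0<J'<J$ there are $\delta>0$ and $n_0$ such that $\psi_n(k)\le e^{-nJ'}$ whenever $n\ge n_0$ and $|k/n-p_j|\le\delta$. Each value of $n$ precedes at most one pull of arm $j$. Writing $k_n$ for its counts after $n$ pulls, we get
$$\mathbb EN_j(T)\le C\,\mathbb EY+n_0+\frac{(1+o(1))\log T}{J'}+\sum_{n\ge1}\mathbb P(|k_n/n-p_j|>\delta).$$
The series converges by Hoeffding's inequality. So (9) implies $\limsup_T\mathbb EN_j(T)/\log T\le1/J$.

By (8), condition (9) holds with $J=I_{p_j}(x)/\kappa$. Letting $x\uparrow\mu^*$ proves a). The same argument with $\psi_n(k)=P_k$ shows that BUCB attains $\mathrm{BK}(\mathbf p)$ under exact inference.

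**Step 3: the variance constraint.** For b) and c), take a sequence as in (9). Let $k'$ attain $\psi_n(k)$, and let $Q$ be a common approximation. Pass to a subsequence that attains the limit superior and on which $k'/n\to u$.

Rescale all three distributions by $y\mapsto\sqrt n(y-\mu(k))$. By Lemma C.3, the rescaled $\Pi_k$ converges to $N(0,v(p_j))$. By (2), the rescaled $Q$ and $\Pi_{k'}$ are tight.

We claim that $u\ne0$. In the lossless model, $|u|=1$. In the lossy Bernoulli model, tightness forces $\Pi_{k'}$ to concentrate at $\mu_j\in(0,1)$, so $|k'|\to\infty$ and $\mu(k')\to\mu_j$. Lemma C.3, with $|k'|$ in place of $n$, then gives a nondegenerate limit at scale $|k'|^{-1/2}$. Tightness at scale $n^{-1/2}$ forces $|k'|\ge n/C$, proving the claim.

Lemma C.3 and tightness now show that $\sqrt n(\mu(k')-\mu(k))$ is bounded. In particular, $\mu(u)=\mu_j$. Along a further subsequence, the rescaled $\Pi_{k'}$ converges to some $N(m,v(u))$, and the rescaled $Q$ converges to some $Q_\infty$.

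Rényi divergences of positive order are jointly lower semicontinuous under weak convergence on $\mathbb R$ [19]. Apply this at order $\alpha_1$, and at order $1-\alpha_2$ with the arguments reversed. It follows that $Q_\infty$ is $\epsilon$-close to both limits. Mutual absolute continuity gives $v(u)>0$, and Proposition 3.2 b) gives $V(p_j,u)\le\kappa_\epsilon$.

By (8) and lower semicontinuity of $I$, the limit superior in (9) is at most $-I_u(x)$. In case b), we have $u\in\mathcal U_\epsilon(p_j)$, so (9) holds with $J=\min_{u\in\mathcal U_\epsilon(p_j)}I_u(x)$. In case c), we have $u=sp_j$ with $s\ge1/\kappa_\epsilon$, so (9) holds with $J=I_{p_j}(x)/\kappa_\epsilon$. Both expressions are positive and lower semicontinuous in $x$. Letting $x\uparrow\mu^*$ completes the proof. ∎

## Appendix E: Proofs of Results in Section 3.4

**Proof of Theorem 3.7.** Fix $1<\lambda<\kappa_\epsilon$ and put $p'_j=p_j/\lambda$. Every point $sp_j$ of the segment $[p_j,p'_j]$ has mean $\mu_j$ and satisfies
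$$V(p_j,sp_j)=\Lambda(p_j,sp_j)=1/s\le\lambda<\kappa_\epsilon<\kappa .$$
Also $I_{p'_j}=I_{p_j}/\lambda$. Theorem 3.5 gives $\rho_\epsilon\ge\lambda$, and hence $\rho_\epsilon\ge\kappa_\epsilon$. Letting $\epsilon\to\infty$ gives the lower bound in b). The equalities follow from Theorem 3.6 c) and a). ∎

The proof of Theorem 3.8 uses two lemmas.

**Lemma E.1.** Let $p,p'\in\Delta$ be positive, with equal means and $V(p,p')\le\kappa_\epsilon$. Let $1<\lambda<\min\{\kappa,\Lambda(p,p')\}$. Then there are a lossless instance on $\mathcal X$ or on $1-\mathcal X$, and an $\epsilon$-admissible routine, such that every policy consistent under the routine has
$$\liminf_T R(T)/\log T>\lambda\,\mathrm{BK}(\mathbf p).$$
If $V(p,p')=1$, the instance does not depend on $\epsilon$.

*Proof.* Choose $\lambda'$ with $\lambda<\lambda'<\min\{\kappa,\Lambda(p,p')\}$. By compactness and Lemma C.1, there is a shortest subsegment $[u,u']$ of $[p,p']$ with $\Lambda(u,u')\ge\lambda'$. By continuity, $\Lambda(u,u')=\lambda'$, so this subsegment is proper. By minimality, any two of its points have $\Lambda\le\lambda'<\kappa$.

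The variance is affine along $[p,p']$, so it is constant or strictly monotone. In either case, any two points of $[u,u']$ have $V<\kappa_\epsilon$. They are therefore confusable.

After exchanging $u$ and $u'$ if necessary, there is $x\in(0,1)\setminus\{\mu(u)\}$ with $I_u(x)>\lambda I_{u'}(x)$. After reflecting the rewards by $r\mapsto1-r$ if necessary, we have $x>\mu(u)$. Give arm 1 any positive law with mean $x$, and give every other arm the law $u$. Apply Theorem 3.5 with $p'_j=u'$ and small $\xi$. The choices of $u,u'$ and $x$ did not use $\epsilon$. ∎

**Lemma E.2.** Suppose that $1-\mathcal X$ contains points $0<y_1<y<1$. For every $\lambda<y(1+y_1-y)/y_1$, there are positive $p,p'\in\Delta$ with equal means, equal variances and $\Lambda(p,p')>\lambda$.

*Proof.* We specify the laws of one minus the reward. Fix a small $s>0$. Let $p'$ put mass $s/y$ at $y$. Let $p$ put mass $\frac{s(1-y)}{y_1(1-y_1)}$ at $y_1$ and mass $\frac{s(y-y_1)}{1-y_1}$ at $1$. Both put their remaining mass at $0$.

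Both laws have first moment $s$ and second moment $sy$. The ratio of their probabilities of a reward below $1$ is $y(1+y_1-y)/y_1$. Mix both with the uniform law, using the same small weight. The resulting laws are positive, their first two moments still agree, and the ratio still exceeds $\lambda$. By Lemma C.1, this ratio equals $G(p,1)/G(p',1)$, which is at most $\Lambda(p,p')$. ∎

**Proof of Theorem 3.8.** a) Let $p\in\Delta$ be positive, and let $u\in\mathcal U_\epsilon(p)$. For $0<s<1$, the law $u_s=(1-s)u+sp$ is positive and lies in $\mathcal U_\epsilon(p)$. By convexity,
$$I_p(\mu^*)/\Lambda_\epsilon(\mathcal X)\le I_{u_s}(\mu^*)\le(1-s)I_u(\mu^*)+sI_p(\mu^*).$$
Let $s\to0$. Theorem 3.6 a) and b) then bound the multiplier of Algorithm 1 by $\min\{\kappa,\Lambda_\epsilon(\mathcal X)\}$.

Conversely, a policy with a finite worst-case multiplier is $\epsilon$-consistent, so its multiplier is at least $1$. If $\mathcal X=1-\mathcal X$, Lemma E.1 shows that its worst-case multiplier exceeds every $\lambda$ with $1<\lambda<\min\{\kappa,\Lambda_\epsilon(\mathcal X)\}$.

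b) Since $\kappa>1$, we have $M\ge3$. Apply Lemma E.2 with $y_1=1/M$ and $y=i/M$, where $i=\lceil M/2\rceil$. This gives
$$\Lambda_\epsilon(\mathcal X)\ge\frac{i(M+1-i)}{M}\ge\frac{M+2}{4}\ge\kappa .$$
Now use a).

c) Choose $h\in(0,1)$ with $1/h-1+h>\kappa$, and let $\mathcal X_0=\{0,1-h,1-h^2,1\}$. Lemma E.2, with $y_1=h^2$ and $y=h$, gives a pair with $V=1$ and $\Lambda>\kappa$. For each $\lambda\in(1,\kappa)$, Lemma E.1 gives an instance on $\mathcal X_0$ or $1-\mathcal X_0$ that does not depend on $\epsilon$. One of these two sets works for $\lambda$ arbitrarily close to $\kappa$, and hence for all $\lambda<\kappa$. The matching upper bound is a).

d) If $|\mathcal X|=2$, the mean determines the law, so $\mathcal U_\epsilon(p)=\{p\}$. If $|\mathcal X|=3$, the mean and variance determine the law. Since $\kappa_\epsilon\to1$, the compact sets $\mathcal U_\epsilon(p)$ then decrease to $\{p\}$ as $\epsilon\to0$. Lower semicontinuity gives $\min_{u\in\mathcal U_\epsilon(p)}I_u(\mu^*)\to I_p(\mu^*)$. Both claims follow from Theorem 3.6 b) and the bound $\rho_\epsilon\ge1$. ∎

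**Proof of Corollary 3.9.** Choose $\alpha_2<0$ and $\alpha_1>1$ with $\alpha\in[\alpha_2,\alpha_1]$ and $\kappa>L$. If $\alpha\le1$, this is achieved by taking $\alpha_1$ close to $1$. If $\alpha>1$, it is achieved by taking $\alpha_2$ close to $0$. Use the instance and routines from the proof of Theorem 3.8 c), with $\lambda=L$. By (4), all their reports satisfy $D_\alpha\le\epsilon$, and Lemma E.1 gives the regret bound. ∎
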